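# Conditional Least Squares in Hidden Markov Models with Small Observation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an $N$–state Markov chain whose levels in $\mathbf R^d$ are observed in Gaussian white noise of known variance $\sigma^2$, and we ask what becomes of the recursive conditional least squares estimator (RCLSE) as $\sigma\to0$. The levels are distinct and affinely span $\mathbf R^d$, and the transition matrix is positive and satisfies an explicit generic condition. Firstly, we prove that the inverse of the asymptotic covariance matrix is equivalent, up to constants independent of $\sigma$, to an explicit quadratic form. Unless the levels are known and $N=d+1$, the covariance *diverges* as $\exp\{(c+o(1))/8\sigma^2\}$, whereas that of maximum likelihood stays bounded. We determine the exponent of every eigenvalue. For scalar levels whose gaps are within a factor $\sqrt2$ of each other, $\sqrt c$ is the largest gap if the levels are estimated, and the second largest gap if they are known. Secondly, for known levels and small $\sigma$, we prove that the true value is the only stationary point of the contrast function among transition matrices with a given positive lower bound.

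## 1 Introduction

We consider the identification of a hidden Markov model by minimization of the squared one–step prediction error. We ask how much this method loses against maximum likelihood when the sensor becomes accurate.

Conditional least squares for general processes is studied in Klimko and Nelson [7]. Recursive versions for hidden Markov models are due to Arapostathis and Marcus [1], and to Collings, Krishnamurthy and Moore [4]. LeGland and Mevel [9] give the convergence of the RCLSE to the stationary points of its contrast function, and a formula for its asymptotic covariance matrix. In their simulations it is slower than maximum likelihood, and deteriorates further when the levels are unknown. The closest observation to ours is that of Ford and Moore [5], who report that the prediction error scheme performs poorly in low noise, and who propose other schemes for that reason. We know of no rate for this phenomenon. Liu, Hsu, Ravikumar and Risteski [10] prove that the conditional mean of an observation given the previous one identifies the parameter, for linearly independent levels of unit norm and an invertible doubly stochastic matrix. Their result is qualitative. A different benefit of noise, which concerns the state noise of a linear system under maximum likelihood, is described by Kutoyants [8].

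In this paper, we determine the small noise covariance matrix of the RCLSE up to constant factors, for Gaussian observations and under Assumptions A and B below. The mechanism is the following. After an unambiguous observation, the predictor reveals only the mean of the next level. All other information must come from the rare observations that fall halfway between two levels. Two consecutive such observations carry information that a single one does not, and longer runs are negligible. For known levels and small noise, we also prove that the contrast has no spurious stationary point, and that the loss is shared by every method that relies only on the conditional mean.

### 1.1 Statistical model

Let $S=\{1,\dots,N\}$ with $N\ge2$, let $\{X_n\}$ be a Markov chain on $S$ with transition matrix $Q=(q_{ki})$, and let

$$Y_n=h_{X_n}+\sigma W_n ,$$

where $\{W_n\}$ is an independent standard Gaussian white noise in $\mathbf R^d$ and $\sigma$ is known. We write $b_i$ for the density of $\mathcal N(h_i,\sigma^2I)$, and $\mu$ for the invariant distribution of $Q$. The mean and covariance of the next level are

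$$g_k=\sum_i q_{ki}h_i ,\qquad \Gamma_k=\sum_i q_{ki}(h_i-g_k)(h_i-g_k)^* ,$$

where $^*$ denotes transposition. The true parameter is $\alpha=(Q,h)$.

**Assumption A :** All entries of $Q$ are larger than a given $\varepsilon>0$. The levels $h_1,\dots,h_N$ are distinct and affinely span $\mathbf R^d$.

**Assumption B :** The vectors $g_1,\dots,g_N$ are distinct, and no $2\times2$ minor of $Q$ vanishes.

For given levels, Assumption B holds for almost every $Q$.

The set $\Theta$ consists of pairs $\theta=(Q^\theta,h^\theta)$, where $Q^\theta$ is any stochastic matrix with entries at least $\varepsilon$. With *known levels*, $h^\theta=h$. With *unknown levels*, $h^\theta$ ranges over a compact convex neighbourhood of $h$. A tangent vector is a pair $v=(\dot Q,u)$, where the rows of $\dot Q$ sum to zero and $u=(u_i)$ is the variation of the levels. With known levels, $u=0$.

Throughout the paper, $\sigma\le\sigma_0$ for a sufficiently small $\sigma_0$. The number $\sigma_0$ and the constants implied by $\lesssim$ and $\asymp$ depend only on $(\alpha,\varepsilon)$. Terms $o(\cdot)$ refer to $\sigma\to0$, and are uniform in $\theta$ and $v$. Symmetric matrices are compared as quadratic forms.

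### 1.2 Predictor and contrast function

The limiting quantities below do not depend on initial distributions, so we take the process stationary and indexed by $\mathbf Z$. Under the parameter $\theta$, the conditional law of the hidden path given $(Y_{-n},\dots,Y_0)$ has a limit as $n\to\infty$, see Cappé, Moulines and Rydén [3]. We write $x=(x_t,\ t\le0)$ for a path with this limiting law, and $\langle\cdot\rangle_\theta$ and $\mathrm{Cov}_\theta$ for its expectation and covariance. The symbol $\mathbf E$ always refers to the true law of the observations.

The predictor of $Y_1$ is $m_\theta=\langle g^\theta_{x_0}\rangle_\theta$, and the contrast function of [9] is

$$K(\theta)=\tfrac12\mathbf E|Y_1-m_\theta|^2-\tfrac12\mathbf E|Y_1-m_\alpha|^2=\tfrac12\mathbf E|m_\theta-m_\alpha|^2 .$$

For any function $\varphi$ on $S$,

$$\partial_v\langle\varphi(x_0)\rangle_\theta=\sum_{t\le0}\mathrm{Cov}_\theta(\varphi(x_0),\xi_t),\qquad 
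\xi_t=\frac{\dot q_{x_{t-1}x_t}}{q^\theta_{x_{t-1}x_t}}+\frac{u_{x_t}^*(Y_t-h^\theta_{x_t})}{\sigma^2}. \tag{1}$$

On a finite window this is the derivative of Bayes' formula. Backwards in time, the conditional path is a Markov chain satisfying Doeblin's condition with constant $\varepsilon$. The term of index $t$ is therefore bounded by a constant times

$$\|\varphi\|_\infty\,(1-\varepsilon)^{|t|}\,\big[\,|\dot Q|+\sigma^{-2}|u|\,(1+|Y_t|)\,\big]. \tag{2}$$

This justifies the passage to the limit, and shows that $\theta\mapsto m_\theta$ is continuously differentiable in $L^2$.

Let $\Gamma$ be the conditional covariance of $Y_1$ given the past. Define

$$v^*Jv=\mathbf E|\partial_vm_\alpha|^2,\qquad v^*Rv=\mathbf E[\,\partial_vm_\alpha^*\;\Gamma\;\partial_vm_\alpha],\qquad V=JR^{-1}J .$$

Then $J=\partial^2K(\alpha)$. Since prediction errors are martingale differences, $R$ is the asymptotic covariance of the gradient of the least squares criterion. Thus $V^{-1}$ is the asymptotic covariance matrix of the averaged RCLSE given in [9, Theorem 2.7], under the conditions of that theorem and when the algorithm converges to $\alpha$. Our results concern $K$ and $V$ themselves, and the proofs do not use that theorem. The Fisher information matrix is denoted by $I_{\rm F}$.

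## 2 Small noise asymptotics

For $i,j\in S$, let $\ell_{ij}=|h_i-h_j|$, and define the overlap measure and its mass by

$$\omega_{ij}(dy)=\min(b_i(y),b_j(y))\,dy,\qquad w_{ij}=\omega_{ij}(\mathbf R^d).$$

Thus $w_{ii}=1$. For $i\ne j$, with $\bar\Phi$ the standard Gaussian tail,

$$w_{ij}=2\bar\Phi\Big(\frac{\ell_{ij}}{2\sigma}\Big)\sim\frac{4\sigma}{\ell_{ij}\sqrt{2\pi}}\;e^{-\ell_{ij}^2/8\sigma^2}. \tag{3}$$

**Definition 2.1** *For a tangent vector $v$, let*

$$a_{ki}=\dot q_{ki}/q_{ki},\qquad \dot g_k=\sum_i(\dot q_{ki}h_i+q_{ki}u_i),$$

$$D^k_{ij}(y)=a_{kj}-a_{ki}+\sigma^{-2}\,[\,u_j^*(y-h_j)-u_i^*(y-h_i)\,].$$

*The quadratic form $\mathcal E(v)=\mathcal E_0+\mathcal E_1+\mathcal E_2$ is defined by*

$$\mathcal E_0=\sum_k|\dot g_k|^2,\qquad 
\mathcal E_1=\sum_k\sum_{i\ne j}\int (D^k_{ij})^2\,d\omega_{ij},\qquad 
\mathcal E_2=\sum_{k\ne l}\sum_{i\ne j}w_{kl}\,w_{ij}\,(a_{li}-a_{ki})^2 .$$

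The function $D^k_{ij}$ is the variation of the log–odds of $j$ against $i$ after state $k$. With known levels, $\mathcal E_1+\mathcal E_2$ is a Dirichlet form for the function $a$ on $S\times S$. One ambiguous observation compares entries within a row, and two consecutive ones compare entries within a column.

**Theorem 2.2** *Under Assumptions A and B, and for small $\sigma$, the form $\mathcal E$ is positive definite and*

$$v^*Vv\;\asymp\;v^*Jv\;\asymp\;\mathcal E(v),$$

*whether the levels are known or not.*

Assumption B is used only for the lower bounds. Without it, the information $V$ is still at most of order $\mathcal E$ whenever it is defined. Maximum likelihood, for comparison, behaves as expected.

**Proposition 2.3** *Under Assumption A, $I_{\rm F}^{-1}$ stays bounded as $\sigma\to0$. If the levels are known and $N=d+1$, then $V^{-1}$ and $I_{\rm F}^{-1}$ have the same limit.*

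### 2.1 The exponents

Let $r_i=\min_{j\ne i}\ell_{ij}$. For $c>0$, let $F(c)$ be the space of tangent vectors such that

- (F0) $\dot g_k=0$ for all $k$;
- (F1) $D^k_{ij}\equiv0$ for all $k$, whenever $\ell_{ij}^2<c$;
- (F2) $a_{ki}=a_{li}$, whenever $\ell_{kl}^2+r_i^2<c$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $V^{-1}$.

**Theorem 2.4** *Under Assumptions A and B, the dimension $f(c)$ of $F(c)$ does not depend on $\sigma$ when $\sigma$ is small. The limits*

$$c_s=\lim_{\sigma\to0}8\sigma^2\log\lambda_s$$

*exist in $[0,\infty)$, and are determined by*

$$\#\{s: c_s\ge c\}=f(c)\qquad\text{for all }c>0 .$$

*Exactly $Nd$ eigenvalues stay bounded. The others satisfy $c_s\ge\min_i r_i^2$. Their number is $N(N-d-1)$ with known levels, and $N(N-1)$ with unknown levels.*

Consequently, outside the case of known levels with $N=d+1$, it pays to damage accurate data. Adding independent Gaussian noise of variance $\sigma_0^2-\sigma^2$, and running the estimator with noise level $\sigma_0$, replaces an exponentially large covariance by a fixed one.

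**Corollary 2.5** *Suppose that Assumptions A and B hold and $d=1$. Let $\delta_1\ge\dots\ge\delta_{N-1}$ be the gaps between consecutive levels.*

*(i) With known levels and $N\ge3$, we have $c_1\le\delta_2^2$. Equality holds if $N\le5$, or if $\delta_2^2\le2\delta_{N-1}^2$.*

*(ii) With unknown levels, we have $c_1\le\delta_1^2$. Equality holds if $N\le3$, or if $\delta_1^2\le2\delta_{N-1}^2$.*

*(iii) Suppose $\delta_1^2\le2\delta_{N-1}^2$. With known levels, the nonzero exponents are $\delta_2^2,\dots,\delta_{N-1}^2$, each repeated $N$ times. With unknown levels, each of these is repeated $N+1$ times, and $\delta_1^2$ is added twice.*

For arbitrary configurations of known levels, the exponents generically depend on the geometry alone. Join $(k,i)$ to $(k,j)$ if $\ell_{ij}^2<c$, and join $(k,i)$ to $(l,i)$ if $\ell_{kl}^2+r_i^2<c$. We call *blocks* the connected components of this graph on $S\times S$.

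**Proposition 2.6** *With known levels, for almost every $Q$ and for all $c>0$,*

$$f(c)=\max_{\mathcal I}\Big\{\,|\mathcal I|-\sum_{k\in S}\operatorname{rank}\big\{(1,h_i):(k,i)\text{ lies in a block of }\mathcal I\big\}\Big\},$$

*where $\mathcal I$ ranges over all sets of blocks, including the empty set.*

**Example 2.7** Take six known scalar levels forming three pairs of width $\delta$, separated by gaps of at least $2\delta$. For $c=2\delta^2$, condition (F2) is void. Each row has three unknowns and two independent equations, so $f(c)=6$. For $2\delta^2<c\le4\delta^2$, there are nine blocks of size $2\times2$. Each pair of rows met by $\mathcal I$ carries at most three blocks and contributes rank four, so $f(c)=0$ for almost every $Q$.

Hence $c_1=2\delta^2$ for almost every $Q$, however far apart the pairs are. The term $\mathcal E_2$ can therefore decide the leading exponent, and the bound $N\le5$ in Corollary 2.5 cannot be raised.

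### 2.2 The contrast function

With known levels, the form $\mathcal E$ describes the contrast on the whole of $\Theta$.

**Theorem 2.8** *Under Assumptions A and B, with known levels and small $\sigma$,*

$$K(\theta)\;\asymp\;(\theta-\alpha)^*\,\partial K(\theta)\;\asymp\;\mathcal E(\theta-\alpha),\qquad\theta\in\Theta .$$

*In particular, $\alpha$ is the only point of $\Theta$ such that $(\theta'-\theta)^*\partial K(\theta)\ge0$ for all $\theta'\in\Theta$.*

The limit set $L_{\rm CLS}$ of [9] thus reduces to $\{\alpha\}$ in this case. The next result holds for every sample size.

**Corollary 2.9** *Under the assumptions of Theorem 2.8, there are constants $\eta,C>0$, independent of $\sigma$, with the following property. There exist $\theta\in\Theta$ with $|\theta-\alpha|=\eta$, and a law $\widetilde{\mathbf P}$ for the observations, such that:*

*(i) under $\widetilde{\mathbf P}$ and for $n\ge0$, the conditional law of $Y_{n+1}$ given the past is a mixture of the $b_i$, with mean $m_\theta(Y_n,Y_{n-1},\dots)$;*

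*(ii) every estimator $\hat\theta$ based on $(Y_1,\dots,Y_n)$ satisfies*

$$\mathbf P[\,|\hat\theta-\alpha|\ge\eta/2\,]+\widetilde{\mathbf P}[\,|\hat\theta-\theta|\ge\eta/2\,]\ \ge\ 1-C\sqrt{n/\lambda_1}.$$

The law $\widetilde{\mathbf P}$ need not be hidden Markov. The corollary says that a method which is to work whenever the conditional mean is correctly specified needs at least of order $\lambda_1$ observations.

## 3 Proofs

In Sections 3.1 and 3.2, $\theta\in\Theta$ has the true levels, and $v$ is any tangent vector. The objects $g,\dot g,a,D,\mathcal E$ are built from $Q^\theta$ in place of $Q$, and the index $\theta$ is dropped when no confusion can arise. We set

$$\bar b=\max_ib_i,\qquad\beta_i=b_i/\bar b,\qquad\rho=\sum_{i\ne j}w_{ij}.$$

### 3.1 Preliminary estimates

Two distinct states $i,j$ are called *neighbours* if the closed ball with diameter $[h_i,h_j]$ contains no other level. This is the graph of Gabriel and Sokal [6].

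Let $U_k$ be a closed ball centered at $h_k$. For neighbours $i,j$, let $U_{ij}$ be a closed ball centered at $(h_i+h_j)/2$. We fix their radius, independently of $\sigma$, so small that:

- on $U_k$, the level $h_k$ is strictly the nearest;
- on $U_{ij}$, the levels $h_i$ and $h_j$ are strictly nearer than all others;
- all these balls are disjoint.

The last requirement can be met because different centers have different sets of nearest levels.

**Lemma 3.1** *Let $\|\cdot\|$ be a fixed norm on the affine functions $D:\mathbf R^d\to\mathbf R$. The following estimates are uniform in $D$.*

*(a) For $i\ne j$,*

$$\sigma^4w_{ij}\|D\|^2\lesssim\int D^2\,d\omega_{ij}\lesssim w_{ij}\|D\|^2 .$$

*(b) For neighbours $i,j$,*

$$\int_{U_{ij}^c}D^2\,d\omega_{ij}=o(1)\int D^2\,d\omega_{ij},\qquad\int_{U_{ij}}\beta_i\beta_j\,D^2\,d\omega_{ij}\asymp\int D^2\,d\omega_{ij}.$$

*(c) The terms of $\mathcal E_1$ and $\mathcal E_2$ in which $\{i,j\}$ or $\{k,l\}$ is not a pair of neighbours have sum $o(\mathcal E)$.*

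*Proof.* Let $\nu=(h_j-h_i)/\ell_{ij}$, and write $y=(h_i+h_j)/2+\sigma^2s\,\nu+\sigma\zeta$ with $\zeta\perp\nu$. In these coordinates, $\omega_{ij}/w_{ij}$ has density proportional to

$$\exp\{-\ell_{ij}|s|/2-\sigma^2s^2/2-|\zeta|^2/2\}.$$

This converges, with domination, to a positive density having all moments. Hence $w_{ij}^{-1}\int D^2d\omega_{ij}$ is uniformly equivalent to the sum of the squared coefficients of $D$ in the variables $(s,\zeta)$. This gives (a).

For neighbours, the image of $U_{ij}$ increases to the whole space as $\sigma\to0$, and $\beta_i\beta_j=e^{-\ell_{ij}|s|}$ on it. This gives (b).

If $i,j$ are not neighbours, there is a third state $m$ with $\ell_{im},\ell_{mj}<\ell_{ij}$. We have $D^k_{ij}=D^k_{im}+D^k_{mj}$. By (a) and (3),

$$\int (D^k_{im})^2d\omega_{ij}\lesssim\sigma^{-4}\,\frac{w_{ij}}{w_{im}}\int (D^k_{im})^2d\omega_{im}=o(\mathcal E_1),$$

and likewise for $D^k_{mj}$. For the corresponding terms of $\mathcal E_2$, use $w_{ij}=o(w_{im})$. If $k,l$ are not neighbours, split $a_{li}-a_{ki}$ at an intermediate state in the same way. ∎

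In particular,

$$\mathcal E_1+\mathcal E_2\lesssim\sigma^{-4}\rho\,|v|^2=o(|v|^2). \tag{4}$$

Let $x,x'$ be two copies of the conditional path, independent given the observations. Their joint expectation is also denoted by $\langle\cdot\rangle$.

**Lemma 3.2** *For $t\le0$, with products taken over $t\le s\le0$,*

$$\prod_s\frac{\varepsilon^2}{N}\,\beta_{i_s}(Y_s)\ \le\ \langle\mathbf 1\{x_s=i_s,\ t\le s\le0\}\rangle\ \le\ \prod_s\varepsilon^{-2}\beta_{i_s}(Y_s).$$

*The true density of $(Y_t,\dots,Y_0)$ lies between $\prod_s\varepsilon\bar b(y_s)$ and $\prod_s\bar b(y_s)$. Consequently,*

$$\mathbf E\,\langle\mathbf 1\{x_s=i_s,\ x'_s=j_s,\ Y_s\in dy_s,\ t\le s\le0\}\rangle\ \le\ \prod_s\varepsilon^{-4}\,\omega_{i_sj_s}(dy_s). \tag{5}$$

*Proof.* Given the observations and all other states, the probability of $\{x_s=i\}$ is proportional to $b_i(Y_s)$ times a factor in $[\varepsilon^2,1]$. It therefore lies between $\varepsilon^2\beta_i(Y_s)/N$ and $\varepsilon^{-2}\beta_i(Y_s)$. Successive conditioning gives the first claim.

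The true predictive density is a mixture of the $b_i$ with weights at least $\varepsilon$, which gives the second claim. Finally, (5) follows from $\bar b\,\beta_i\beta_j\le\min(b_i,b_j)$. ∎

The next lemma uses the exchange of two independent copies, as in the disagreement percolation method of van den Berg and Steif [2].

**Lemma 3.3** *For any function $\varphi$ on $S$ and any $t\le0$,*

$$\mathbf E\,|\mathrm{Cov}(\varphi(x_0),\xi_t)|^2\lesssim\|\varphi\|_\infty^2\,(\varepsilon^{-4}\rho)^{|t|}\,(\mathcal E_1+\mathcal E_2).$$

*Proof.* Let $\Delta_t=\xi_t(x')-\xi_t(x)$, and let $G_t$ be the event that $x_s\ne x'_s$ for all $t\le s\le0$. We claim that

$$\mathrm{Cov}(\varphi(x_0),\xi_t)=\tfrac12\,\langle(\varphi(x_0')-\varphi(x_0))\,\Delta_t\,\mathbf 1_{G_t}\rangle. \tag{6}$$

Without the indicator this is the usual formula for a covariance. Outside $G_t$, exchange the two paths before their last meeting time, which lies in $[t,0]$. By the Markov property this preserves their joint law. It fixes $(x_0,x'_0)$ and changes the sign of $\Delta_t$, so the complement of $G_t$ contributes zero.

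If $(x_{t-1},x_t)=(k,i)$ and $(x'_{t-1},x'_t)=(l,j)$, then

$$\Delta_t=D^l_{ij}(Y_t)+a_{li}-a_{ki}. \tag{7}$$

Apply Jensen's inequality to (6), and then (5) on the times $t-1,\dots,0$. Each of the times $t+1,\dots,0$ contributes a factor $\varepsilon^{-4}\rho$. The times $t-1$ and $t$ contribute

$$\varepsilon^{-8}\sum_{k,l}\sum_{i\ne j}w_{kl}\int(D^l_{ij}+a_{li}-a_{ki})^2\,d\omega_{ij}\ \lesssim\ \mathcal E_1+\mathcal E_2 .\qquad∎$$

### 3.2 Expansion of the derivative of the predictor

Let $\tau_{ki}=\langle\mathbf 1\{x_{-1}=k,\ x_0=i\}\rangle$. By Lemma 3.2,

$$\tau_{ki}\asymp\beta_k(Y_{-1})\,\beta_i(Y_0). \tag{8}$$

Moreover, $\tau_{ki}$ is the product of $q^\theta_{ki}$, a function of $k$ and a function of $i$. Hence

$$\tau_{ki}\tau_{lj}=\chi^{kl}_{ij}\;\tau_{kj}\tau_{li},\qquad\text{where}\quad\chi^{kl}_{ij}=\frac{q^\theta_{ki}\,q^\theta_{lj}}{q^\theta_{kj}\,q^\theta_{li}} .$$

Define

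$$T_\theta=\begin{cases}
\dot g_i&\text{if }Y_0\in U_i,\\[2pt]
\tau_{ki}\tau_{kj}\;D^k_{ij}(Y_0)\,(g_j-g_i)&\text{if }Y_{-1}\in U_k,\ Y_0\in U_{ij},\\[2pt]
\tau_{kj}\tau_{li}\,(\chi^{kl}_{ij}-1)(a_{li}-a_{ki})\,(g_j-g_i)&\text{if }Y_{-1}\in U_{kl},\ Y_0\in U_{ij},\\[2pt]
0&\text{otherwise,}
\end{cases} \tag{9}$$

where $i<j$ and $k<l$ range over pairs of neighbours. These events are disjoint.

**Proposition 3.4** *Under Assumption A,*

$$\mathbf E\,|\partial_vm_\theta-T_\theta|^2=o(\mathcal E^\theta(v)).$$

*Moreover $\mathbf E|T_\alpha|^2\lesssim\mathcal E^\alpha(v)$, and the reverse inequality holds under Assumption B.*

The error is small relative to $\mathcal E^\theta(v)$, so the expansion remains informative in the exponentially flat directions.

*Proof.* Call a random vector negligible if its mean square is $o(\mathcal E)$. By (1),

$$\partial_vm_\theta=\langle\dot g_{x_0}\rangle+\sum_{t\le0}\mathrm{Cov}(g_{x_0},\xi_t).$$

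By (5), the first term differs from $\sum_i\dot g_i\mathbf 1\{Y_0\in U_i\}$ by a vector of mean square $\lesssim\mathcal E_0\sum_i\omega_{ii}(U_i^c)$, which is negligible. By Lemma 3.3 and Minkowski's inequality, the sum over $t\le-1$ has mean square $\lesssim\rho\,\mathcal E$.

By (6), (7) and the symmetry between $x$ and $x'$, the term $t=0$ equals

$$\sum_{k,l}\sum_{i<j}\tau_{ki}\tau_{lj}\,[D^l_{ij}(Y_0)+a_{li}-a_{ki}]\,(g_j-g_i).$$

For every nonnegative function $\psi$, (5) gives

$$\mathbf E[(\tau_{ki}\tau_{lj})^2\,\psi(Y_{-1},Y_0)]\lesssim\int\psi\;d(\omega_{kl}\otimes\omega_{ij}). \tag{10}$$

So the terms containing $D^l_{ij}$ with $k\ne l$ have mean square $\lesssim\rho\,\mathcal E_1$. Grouping $(k,l)$ with $(l,k)$ in the others, we are left with

$$\sum_k\sum_{i<j}\tau_{ki}\tau_{kj}\,D^k_{ij}(Y_0)(g_j-g_i)+\sum_{k<l}\sum_{i<j}\tau_{kj}\tau_{li}\,(\chi^{kl}_{ij}-1)(a_{li}-a_{ki})(g_j-g_i).$$

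By (10) and Lemma 3.1(c), the terms involving non–neighbours are negligible. By (10), Lemma 3.1(b) and $\omega_{kk}(U_k^c)\to0$, each remaining term is negligible outside the event assigned to it in (9). This proves the expansion. The bound $\mathbf E|T_\alpha|^2\lesssim\mathcal E$ also follows from (10).

Now let $\theta=\alpha$, and suppose that Assumption B holds. Then $g_j-g_i$ and $\chi^{kl}_{ij}-1$ are fixed and nonzero. We have $\beta_k=1$ on $U_k$, and $\bar b\,(\beta_i\beta_j)^2\,dy=\beta_i\beta_j\,d\omega_{ij}$ on $U_{ij}$. By (8), the lower bound on the density in Lemma 3.2, and Lemma 3.1(b), the three kinds of events in (9) contribute to $\mathbf E|T_\alpha|^2$ at least constant multiples of

$$|\dot g_i|^2,\qquad\int(D^k_{ij})^2d\omega_{ij},\qquad w_{kl}w_{ij}(a_{li}-a_{ki})^2 .$$

Up to symmetry, these are all the terms of $\mathcal E$ involving only neighbours, except $w_{kl}w_{ij}(a_{lj}-a_{kj})^2$ with $i<j$. Such a term is controlled by the previous ones: square the identity

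$$a_{lj}-a_{kj}=a_{li}-a_{ki}+D^l_{ij}(y)-D^k_{ij}(y)$$

and integrate it against $w_{kl}\,\omega_{ij}(dy)$. Lemma 3.1(c) now gives $\mathcal E\lesssim\mathbf E|T_\alpha|^2+o(\mathcal E)$. ∎

### 3.3 The covariance matrix

From now on, objects without an index $\theta$ refer to $\alpha$.

*Proof of Theorem 2.2.* Proposition 3.4 gives $v^*Jv\asymp\mathcal E(v)$.

Suppose that $\dot g=0$ and that all $D^k_{ij}$ vanish identically. Then all $u_i$ equal some vector $\bar u$. Since $\sum_iq_{ki}a_{ki}=0$, we get $a_{ki}=\sigma^{-2}\bar u^*(h_i-g_k)$. Therefore

$$0=\bar u^*\dot g_k=|\bar u|^2+\sigma^{-2}\sum_iq_{ki}\,[\bar u^*(h_i-g_k)]^2, \tag{11}$$

so $v=0$. Thus $\mathcal E$ is positive definite.

If $p$ denotes the conditional law of $X_1$ given the past observations, then $p_i\ge\varepsilon$ and

$$\Gamma=\sigma^2I+\tfrac12\sum_{i,j}p_ip_j(h_i-h_j)(h_i-h_j)^*\asymp I,$$

because the levels affinely span $\mathbf R^d$. Hence $R\asymp J$, and $V=JR^{-1}J\asymp J$. ∎

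*Proof of Proposition 2.3.* Let $\nu^\theta$ be the conditional law of $X_{-1}$ given the observations up to time $-1$, computed under $\theta$. Then $v^*I_{\rm F}v$ is the mean square of

$$\partial_v\log\sum_{k,i}\nu^\theta_kq^\theta_{ki}b^\theta_i(Y_0)\Big|_{\theta=\alpha}=\langle\xi_0\rangle+\sum_k\partial_v\nu_k\;\frac{\sum_iq_{ki}b_i(Y_0)}{\sum_{l,i}\nu_lq_{li}b_i(Y_0)} .$$

The ratios are at most $1/\varepsilon$. By (1), Lemma 3.3 and (4), the last sum has mean square $o(|v|^2)$. By (5) and (7), $\mathbf E\langle\Delta_0^2\rangle\lesssim\mathcal E_1+\rho|v|^2=o(|v|^2)$. Hence

$$\mathbf E\langle\xi_0\rangle^2=\mathbf E\langle\xi_0^2\rangle-\tfrac12\mathbf E\langle\Delta_0^2\rangle=\sum_{k,i}\mu_kq_{ki}\,(a_{ki}^2+\sigma^{-2}|u_i|^2)+o(|v|^2).$$

This proves the first claim. With known levels, it also shows that $I_{\rm F}$ tends to the information matrix of the directly observed chain. The inverse of that matrix is block diagonal, and its $k$–th block is the multinomial covariance of row $k$ divided by $\mu_k$.

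If moreover $N=d+1$, then $(g_k)$ is an affine coordinate system on $\Theta$, in which $I_{\rm F}^{-1}\to\operatorname{diag}(\Gamma_k/\mu_k)$. By (4), only the first line of (9) survives in the limit for fixed $v$, and $\Gamma\to\Gamma_i$ uniformly on $\{Y_0\in U_i\}$. In these coordinates $J\to\operatorname{diag}(\mu_kI)$ and $R\to\operatorname{diag}(\mu_k\Gamma_k)$, so $V^{-1}$ has the same limit as $I_{\rm F}^{-1}$. ∎

*Proof of Theorem 2.4.* By Theorem 2.2, Lemma 3.1(a) and (3), $v^*Vv$ is bounded above and below, up to fixed powers of $\sigma$, by a finite sum

$$\sum_Le^{-\gamma(L)/8\sigma^2}\,L(v)^2 .$$

The linear forms $L$ and their costs $\gamma(L)$ are:

- the coordinates of $\dot g_k$, with cost $0$;
- the coefficients of $D^k_{ij}$, with cost $\ell_{ij}^2$;
- the differences $a_{li}-a_{ki}$, with cost $\ell_{kl}^2+r_i^2$.

The space $F(c)$ is the kernel of the quadratic form $\sum_{\gamma(L)<c}L^2$. The matrix of this form has entries polynomial in $\sigma^{-2}$, so its rank is constant for small $\sigma$. Its eigenvalues are bounded above by a power of $1/\sigma$. The product of the nonzero ones is, up to sign, a coefficient of the characteristic polynomial, hence a nonzero polynomial in $\sigma^{-2}$. Each nonzero eigenvalue is therefore bounded below by a power of $\sigma$. Only finitely many such matrices occur as $c$ varies.

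Let $c'$ be the largest cost smaller than $c$. For some fixed $A$,

$$v^*Vv\lesssim\sigma^{-A}e^{-c/8\sigma^2}|v|^2\ \text{ on }F(c),\qquad v^*Vv\gtrsim\sigma^{A}e^{-c'/8\sigma^2}|v|^2\ \text{ on }F(c)^\perp .$$

The min–max principle gives

$$\liminf8\sigma^2\log\lambda_s\ge c\ \text{ if }s\le f(c),\qquad\limsup8\sigma^2\log\lambda_s\le c'<c\ \text{ if }s>f(c).$$

Moreover $\lambda_s\gtrsim1$ by (4), and $f(c)=0$ for large $c$ by (11). Since $c>0$ is arbitrary, the limits exist and have the stated counting function.

Finally, $v\mapsto\dot g$ is onto $(\mathbf R^d)^N$, because the levels affinely span $\mathbf R^d$. So $\mathcal E_0$ is a fixed form of rank $Nd$, and $Nd$ eigenvalues stay bounded. For $c=\min_ir_i^2$, only (F0) is active, and $F(c)$ has codimension $Nd$. ∎

*Proof of Corollary 2.5.* Cut the ordered levels at every gap whose square is at least $c$. This gives $M=1+\#\{s:\delta_s^2\ge c\}$ clusters. Let $F'(c)\supset F(c)$ be the space defined by (F0) and (F1) alone.

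Condition (F1) says that $u$ is constant on each cluster $C$, and that

$$a_{ki}=\sigma^{-2}u_ih_i+t_{kC}\qquad(i\in C)$$

for some numbers $t_{kC}$. There remain the $2N$ equations $\sum_iq_{ki}a_{ki}=0$ and $\dot g_k=0$. If $M=1$, then $F'(c)=\{0\}$ by (11). If $M\ge2$, the equations are already independent in the unknowns $t_{kC}$, because weighted means of different clusters are distinct. In that case

$$\dim F'(c)=\begin{cases}N(M-2)&\text{with known levels,}\\ (N+1)(M-2)+2&\text{with unknown levels.}\end{cases}$$

This gives the upper bounds in (i) and (ii). Condition (F2) is void for $c\le2\delta_{N-1}^2$. This gives (iii), and the equalities under the conditions on the gaps.

Suppose that the levels are known, $N\le5$ and $c=\delta_2^2$. Then $M\ge3$, so some cluster is a singleton $\{k\}$. Row $k$ does not appear in (F2), and $F'(c)$ contains a nonzero vector supported on that row. Hence $f(c)\ge1$.

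Suppose that the levels are unknown, $N\le3$ and $c=\delta_1^2$. Then $\dim F'(c)\ge2$. A nontrivial instance of (F2) requires $k,l,i$ to lie in the only cluster with two elements. Given (F1), the two choices of $i$ yield the same equation. Hence again $f(c)\ge1$. ∎

*Proof of Proposition 2.6.* We use Rado's theorem [12] in the form given by Perfect [11]: if $A_1,\dots,A_r$ are nonempty finite sets of vectors, the largest rank of a family $(z_1,\dots,z_r)$ with $z_s\in A_s$ is

$$\min_{\mathcal I\subset\{1,\dots,r\}}\Big\{r-|\mathcal I|+\operatorname{rank}\bigcup_{s\in\mathcal I}A_s\Big\}. \tag{12}$$

With known levels, (F1) and (F2) say that $a$ is constant on blocks. Let $(e_k)$ be the canonical basis of $\mathbf R^N$. Then $f(c)$ is the number of blocks minus the rank of the vectors

$$z_B=\sum_{(k,i)\in B}q_{ki}\;e_k\otimes(1,h_i),\qquad B\text{ a block}.$$

This rank is unchanged when the rows of $Q$ are multiplied by positive numbers. We may therefore treat the $q_{ki}$ as independent real variables. Off a proper algebraic set, the rank equals its maximum over all real values of these variables.

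Take $A_B=\{e_k\otimes(1,h_i):(k,i)\in B\}$. The maximum is at most (12), because $z_B$ lies in the span of $A_B$. It is at least (12), as one sees by setting one variable in each block equal to one and the others equal to zero. ∎

### 3.4 The contrast function

*Proof of Theorem 2.8.* Let $v=\theta-\alpha$, and let $\theta_s=\alpha+sv$ for $0\le s\le1$. Objects attached to $\theta_s$ carry a superscript $s$. We have $q^s_{ki}=q_{ki}(1+sa_{ki})$ with $\varepsilon\le1+sa_{ki}\le1/\varepsilon$, and

$$a^s_{lj}-a^s_{ki}=\frac{a_{lj}-a_{ki}}{(1+sa_{lj})(1+sa_{ki})}. \tag{13}$$

Since $u=0$, the vector $\dot g$ does not depend on $s$. Hence $\mathcal E^s(v)\asymp\mathcal E(v)$.

We make two replacements in the last two nonzero lines of the expression (9) for $T_{\theta_s}$. In both we use (10) and the boundedness of $a^s$.

Since $g^s=g+s\dot g$, replacing $g^s$ by $g$ causes an error of mean square $\lesssim\rho\,\mathcal E_0$. Next,

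$$(\chi^{kl}_{ij})^{s}=\chi^{kl}_{ij}\;\frac{1+sa_{ki}}{1+sa_{kj}}\cdot\frac{1+sa_{lj}}{1+sa_{li}}=\chi^{kl}_{ij}+O(|a_{kj}-a_{ki}|+|a_{lj}-a_{li}|).$$

Replacing this cross–ratio by its value at $\alpha$ therefore causes an error of mean square $\lesssim\rho\,\mathcal E_1$.

By (8) and (13), the resulting vector equals, on each event in (9), a positive scalar multiple of $T_\alpha$, with a factor bounded above and below. Proposition 3.4 thus gives

$$\partial_vm_{\theta_s}=\kappa_sT_\alpha+Z_s,\qquad\kappa_s\asymp1,\qquad\mathbf E|Z_s|^2=o(\mathcal E(v)),$$

uniformly in $s$, where $\kappa_s$ is a random scalar. Integrating in $s$ yields $m_\theta-m_\alpha=\bar\kappa T_\alpha+\bar Z$, with the same bounds. By the Cauchy–Schwarz inequality,

$$2K(\theta)=\mathbf E[\bar\kappa^2|T_\alpha|^2]+o(\mathcal E(v)),$$

$$v^*\partial K(\theta)=\mathbf E[(m_\theta-m_\alpha)^*\partial_vm_\theta]=\mathbf E[\bar\kappa\kappa_1|T_\alpha|^2]+o(\mathcal E(v)).$$

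Both are $\asymp\mathcal E(v)$ by Proposition 3.4. For the last assertion, take $\theta'=\alpha$ and use the positive definiteness of $\mathcal E$. ∎

*Proof of Corollary 2.9.* We use Le Cam's two–point method. Let $\theta=\alpha+\eta v$, where $v$ is a unit eigenvector of $V^{-1}$ for $\lambda_1$. For small $\eta$, we have $\theta\in\Theta$. Theorems 2.2 and 2.8 give $K(\theta)\lesssim1/\lambda_1$. By (2) with $u=0$, we also have $|m_\theta-m_\alpha|\lesssim\eta$ for all observation sequences.

Fix a linear map $\Lambda:\mathbf R^d\to\mathbf R^N$ such that $\sum_i(\Lambda z)_i=0$ and $\sum_i(\Lambda z)_ih_i=z$. Let $p$ be the true prediction filter, and set

$$\tilde p=p+\Lambda(m_\theta-m_\alpha).$$

For $\eta$ small, independently of $\sigma$, this is a probability vector with entries at least $\varepsilon/2$. Let $\widetilde{\mathbf P}$ agree with $\mathbf P$ up to time $0$, and afterwards draw each observation from the density $\sum_i\tilde p_ib_i$, computed from the current past. Then (i) holds.

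The Kullback–Leibler divergence of $\sum_ip_ib_i$ from $\sum_i\tilde p_ib_i$ is at most

$$\sum_i(p_i-\tilde p_i)^2/\tilde p_i\lesssim|m_\theta-m_\alpha|^2 .$$

By the chain rule and stationarity, the divergence of $\mathbf P$ from $\widetilde{\mathbf P}$ up to time $n$ is $\lesssim nK(\theta)\lesssim n/\lambda_1$. Pinsker's inequality gives (ii). ∎

## 4 Numerical example

The expansion (9) also gives exact constants. We compute them for three equally spaced scalar levels $h_1<h_2<h_3$ with gap $\ell$.

Let $w=w_{12}=w_{23}$ and $z=(1,-2,1)$. Let $v_k$ be the tangent vector whose $k$–th row is $z$ and whose other rows vanish. For $(i,j)=(1,2)$ or $(2,3)$, set

$$\gamma^k_{ij}=\frac{\pi}{32}\,\mu_k\sqrt{q_{ki}q_{kj}}\;(g_j-g_i)^2\Big(\frac{z_j}{q_{kj}}-\frac{z_i}{q_{ki}}\Big)^2 .$$

With sums over these two pairs, define

$$J_k=\sum\gamma^k_{ij},\qquad R_k=\sum\gamma^k_{ij}\Big[\frac{\Gamma_i+\Gamma_j}{2}+\frac3{16}(g_j-g_i)^2\Big].$$

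**Proposition 4.1** *Under Assumptions A and B, for three known and equally spaced scalar levels,*

$$w\,V^{-1}\longrightarrow\sum_{k=1}^3\frac{R_k}{J_k^2}\;v_kv_k^*\qquad\text{as }\sigma\to0 .$$

*Proof.* The vectors $v_k$ span $\{\dot g=0\}$. Complete the vectors $v_k/\sqrt w$ to a basis by three fixed vectors. On this basis $\mathcal E$ is bounded, so Proposition 3.4 applies with errors $o(1)$.

For the three fixed vectors, only the first line of (9) survives. For $v_k/\sqrt w$, we have $\mathcal E_0=0$ and $\mathcal E_2=O(w)$, so only the second line with index $k$ survives. These events are disjoint. Hence $J$ and $R$ are asymptotically block diagonal in this basis, with three scalar blocks and one positive definite block of size three. It remains to compute the scalar blocks.

On $\{Y_{-1}\in U_k,\ Y_0=y\in U_{ij}\}$, put $t=q_{kj}b_j/(q_{ki}b_i+q_{kj}b_j)$. Uniformly on this event, $\tau_{kj}\sim t$ and $\tau_{ki}\sim1-t$, and

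$$\Gamma=(1-t)\Gamma_i+t\,\Gamma_j+t(1-t)(g_j-g_i)^2+o(1).$$

The conditional law of $Y_0$ given the past is there $1+o(1)$ times

$$(q_{ki}b_i+q_{kj}b_j)\,dy=\sqrt{q_{ki}q_{kj}}\;\frac{\sigma^2}{\ell}\sqrt{b_ib_j}\;\frac{dt}{[t(1-t)]^{3/2}} .$$

By (3), $\sigma^2\sqrt{b_ib_j}/(\ell w)$ is bounded, and tends to $1/4$ for fixed $t$. Also $\mathbf P[Y_{-1}\in U_k]\to\mu_k$.

After multiplication by $(\tau_{ki}\tau_{kj})^2$, the limiting weight is $\sqrt{t(1-t)}\,dt$ on $(0,1)$. It has mass $\pi/8$, and gives $t$ the mean $1/2$ and $t(1-t)$ the mean $3/16$. By dominated convergence, the scalar blocks of $J$ and $R$ tend to $J_k$ and $R_k$. Returning to the original basis in $V^{-1}=J^{-1}RJ^{-1}$ gives the claim. ∎

The model simulated in [9], with its states sorted by level, is

$$h=(\,3\ \ 5\ \ 7\,),\qquad Q=\begin{pmatrix}0.5&0.4&0.1\\0.08&0.85&0.07\\0.05&0.35&0.6\end{pmatrix}.$$

Here $g=(4.2,\ 4.98,\ 6.1)$ and all nine $2\times2$ minors are nonzero, so Assumptions A and B hold for $\varepsilon<0.05$.

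Firstly, suppose that the levels are known. We find $\mu_1\approx0.130$, $J_1\approx0.889$ and $R_1\approx1.105$. For the entry $q_{11}$, the asymptotic variance of the RCLSE is equivalent to $R_1/(J_1^2w)$, which is about $1.40/w$, with $w=2\bar\Phi(1/\sigma)$. That of maximum likelihood tends to $q_{11}(1-q_{11})/\mu_1\approx1.93$. At $\sigma=0.2$, the ratio of these two leading terms exceeds $10^6$.

Secondly, suppose that the levels are unknown. By Corollary 2.5, the number of diverging eigenvalues rises from three to six, all with exponent $4$. If the top level is moved from $7$ to $9$, Assumption B still holds. The leading exponent then remains $4$ with known levels, but becomes $16$ with unknown levels.

This larger exponent affects the estimate of $Q$ itself. Indeed, a leading unit eigenvector has $\dot g=\dot Qh+Qu\to0$, and $Q$ is invertible, so its component $\dot Q$ stays away from zero. These conclusions agree qualitatively with the deterioration observed in [9], although the simulations there use $\sigma=1$, which we do not claim to cover.
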